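# When to Stop Asking Gauss: Sharp Canary Thresholds for One-Run Privacy Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run privacy audits of DP-SGD reduce the $T$ noisy observations of each canary to their sum. Agrawal, Wei, Singh, Magdon-Ismail and Zikas show that this score is nearly Gaussian, and they audit by fitting a Gaussian pair. We ask whether another use of the same scores can certify a larger $\varepsilon$. At sampling rates of order $T^{-1/2}$, we determine the best certifiable value up to $o(1)$ for every polynomial number of canaries, except at critical exponents. Suppose the audit must be valid for all independent steps that are Gaussian when the canary is absent. Then the optimum is a staircase whose lowest level is the Gaussian fit. For small fixed $\delta$, it rises at $T^{2},T^{8/3},T^{9/2},T^{24/5},\dots$ canaries. If the canary is known to add a nonnegative signal to the noise, there is a single jump, at $T^{3/2}$, to the full white-box $\varepsilon$. We also find all the thresholds for polynomially small $\delta$.

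## 1 Introduction

Differential privacy (DP) [1] limits what a computation reveals about one record. For DP-SGD [2], an accountant computes this limit for the entire sequence of noisy gradients. A privacy audit checks the accountant's claim by deriving a statistical lower bound on $\varepsilon$ from the implementation itself.

One-run audits [3, 4] insert many canaries into a single training run. Each canary receives a score, the sum of the projections of the noisy gradients on its direction. Agrawal et al. [5] fit one Gaussian to the scores of absent canaries and another to those of present canaries, and report the $\varepsilon$ of that pair. At sampling rates of order $T^{-1/2}$, they prove that the Gaussian model has Kolmogorov error $O(1/T)$.

However, the sum can leak much less than the sequence. Steinke et al. [6, Table 1] list training configurations with accounted values $\varepsilon=8,14,26$, for all of which the sum has $\varepsilon$ close to $6$. An audit that measures how distinguishable the two score laws are cannot close this gap. Yet the law of a sum of independent terms carries information about those terms. This raises two questions:

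> Is the Gaussian fit the most that canary scores can certify? If not, how many canaries does it take to recover the privacy loss that summation hides?

**Our contributions.**

*The optimal audit of canary scores.* We give an auditor that is valid in finite samples and assumes nothing about the individual step laws of a present canary. We prove matching upper and lower bounds on what any such auditor certifies (Theorem 2). For small fixed $\delta$, the Gaussian fit is optimal up to $T^2$ canaries. Beyond that point, our auditor certifies more than the scores themselves leak.

*A single threshold for additive signals.* Suppose the canary adds an unknown nonnegative amount to the noise, so that its sampling and clipping may both be wrong. Then the optimum jumps directly from the Gaussian value to the accountant's value (Theorem 3).

*A convergence rate from privacy alone.* Every private composition in our class has a score within Kolmogorov distance $2\delta+T^{-1+o(1)}$ of a Gaussian (Theorem 1). The fast convergence found in [5] therefore does not depend on the form of the subsampled Gaussian mechanism.

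## 2 Preliminaries

### 2.1 Hockey-stick divergence and the Gaussian profile

The hockey-stick divergence of $Q$ from $P$ at level $\varepsilon$ is $\sup_E\,(Q(E)-e^\varepsilon P(E))$. Given $\delta$, the *privacy parameter* of a pair is the least $\varepsilon\ge0$ at which this divergence is at most $\delta$ in both directions.

Write $\varphi$ and $\Phi$ for the standard normal density and CDF, and let $\bar\Phi=1-\Phi$. For $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, both divergences equal

$$
\delta_\mu(\varepsilon)=\bar\Phi\Big(\frac\varepsilon\mu-\frac\mu2\Big)-e^\varepsilon\bar\Phi\Big(\frac\varepsilon\mu+\frac\mu2\Big)
=\int_0^\infty e^{-y}\,\bar\Phi\Big(\frac{\varepsilon+y}\mu-\frac\mu2\Big)dy. \tag{1}
$$

We denote the privacy parameter of this pair by $\mathsf e(\mu)$. Kolmogorov distance is written $d_{\rm K}$, and $G,G_t$ are standard normal variables.

### 2.2 Canary observations, scores and auditors

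**Definition 1 (Composition).** A composition $\mathcal M=(\tau;Q_1,\dots,Q_T)$ specifies independent observations $X_1,\dots,X_T$. If the canary is absent, $X_t/\tau\sim\mathcal N(0,1)$. If it is present, $X_t/\tau\sim Q_t$. The *score* is $S=T^{-1/2}\sum_tX_t$. We write $\varepsilon(\mathcal M)$ for the privacy parameter of the two laws of the whole sequence $(X_1,\dots,X_T)$.

The sequence is a function of the training transcript, so any correct accountant reports at least $\varepsilon(\mathcal M)$. We use two classes of compositions.

- The class $\mathcal C$ allows any $\tau>0$ and any probability laws $Q_t$.
- Its subclass $\mathcal C_+$ requires $Q_t$ to be the law of $G_t+Y_t$, for some $Y_t\ge0$ independent of $G_t$.

**Model 1 (DP-SGD, following [5]).** Let $q$ be the sampling rate, $\sigma$ the noise multiplier, and $a=1/\sigma$. In units of the noise, DP-SGD is the composition $\mathcal M^\star\in\mathcal C_+$ with $\tau=1$ and
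$$Q_t=(1-q)\,\mathcal N(0,1)+q\,\mathcal N(a,1).$$

**Definition 2 (Sound auditor).** An auditor knows $T$ and $\delta$ and receives $m$ absent and $m$ present scores, all independent. It returns a number $\hat\varepsilon$. For a fixed $\alpha\in(0,1)$, it is *sound* on a class if $\Pr_{\mathcal M}[\hat\varepsilon>\varepsilon(\mathcal M)]\le\alpha$ for every $\mathcal M$ in that class.

These are the scores used by the auditor of [5]. Consider fixed-coordinate canaries, a constant step size, and no other gradients on those coordinates. Each score is then the rescaled displacement of one weight, so the auditor needs no intermediate checkpoints.

Throughout, $T\to\infty$ with
$$q=c/\sqrt T,\qquad m=\lceil T^\beta\rceil,\qquad \delta=\delta_0T^{-\gamma},$$
where $c,\sigma,\beta,\delta_0>0$ and $\gamma\ge0$ are fixed. When $\gamma=0$, we require $\delta_0$ to be below a positive constant depending only on $c,\sigma,\beta$.

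## 3 Related Work

Steinke, Nasr and Jagielski [3] introduced one-run auditing, and Mahloujifar et al. [4] extended it to trade-off curves. Andrew et al. [7] and Agrawal et al. [5] fit Gaussians to canary statistics. Modi et al. [8] and Koskela [9] show that Gaussian extrapolation can be invalid, and [9] gives a distribution-free alternative. These methods measure the distinguishability of the score laws. Parametric audits, as used in [6, 10], can reach the accountant's value by assuming the form of the mechanism and its sampling rate. We assume neither the form of $Q_t$ nor a sampling rate.

The score pair of Model 1 is the linear-loss last-iterate pair of [6]. The Gaussian limit for the whole sequence is due to Dong, Roth and Su [11] and Bu et al. [12]. Proposition 1 restates these two known endpoints in our regime. Our results determine what can be certified between them.

Several of our tools come from statistics. Recovering a summand's law from the transform of a sum is standard for aggregated data [13]. Duval and Hoffmann [14] and Duval [15] study the information lost in long compound Poisson increments. In particular, [15] obtains indistinguishability by matching cumulants. Minimizing a functional over a Kolmogorov band is Donoho's method [16]. The feature specific to auditing is that events of probability well below $\delta$ barely affect $\varepsilon$ but can still imitate moments. This is the source of our fractional exponents.

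## 4 Methodology

The possible outcomes of an audit are described by the partial sums
$$\mu_k^2=c^2\sum_{n=1}^k\frac{a^{2n}}{n!},\qquad\text{so that}\qquad \mu_1=\frac{q\sqrt T}{\sigma},\quad \mu_\infty=q\sqrt{T\big(e^{1/\sigma^2}-1\big)} .$$

**Proposition 1 (The gap; proof in Appendix C).** We have $\varepsilon(\mathcal M^\star)=\mathsf e(\mu_\infty)+o(1)$. The pair of score laws has privacy parameter $\mathsf e(\mu_1)+o(1)$. So does the Gaussian pair of [5], namely $\mathcal N(0,1)$ and $\mathcal N(\mu_1,1+q(1-q)a^2)$.

Like the auditor of [5], ours minimizes over a confidence region. Its region consists of compositions, and it minimizes the privacy parameter of the whole sequence.

> **Algorithm 1: Auditor for a class $\mathcal D\in\{\mathcal C,\mathcal C_+\}$**
>
> 1. Form the empirical CDFs of the absent and present scores.
> 2. Let $\mathcal R$ consist of all $\mathcal M\in\mathcal D$ whose two score CDFs are within Kolmogorov distance $\sqrt{\log(4/\alpha)/(2m)}$ of the respective empirical CDFs.
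> 3. Return $\inf_{\mathcal M\in\mathcal R}\varepsilon(\mathcal M)$, with $\inf\emptyset=\infty$.

**Proposition 2 (Confidence guarantee).** Algorithm 1 is sound on $\mathcal D$ for all $T,m,\delta$.

Indeed, an empirical CDF deviates from the true one by more than $x$ with probability at most $2e^{-2mx^2}$ [17]. Hence $\mathcal R$ contains the true composition with probability at least $1-\alpha$.

### 4.1 Convergence rate for arbitrary private compositions

Improving on the Gaussian fit is difficult because all private compositions have nearly Gaussian scores.

**Theorem 1 (Proof in Appendix A).** If $\mathcal M\in\mathcal C$ and $\varepsilon(\mathcal M)=O(\sqrt{\log T})$, then the present score is within Kolmogorov distance $2\delta+T^{-1+o(1)}$ of a Gaussian.

No moment or smoothness condition is imposed on the $Q_t$.

## 5 Results

### 5.1 Auditing arbitrary independent steps

For integers $j>k\ge1$, put
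$$
\beta(k,j)=k-1+(j-k)\Big(1-\frac{1+2\gamma}{k}\Big)_+
=\max\Big\{k-1,\ j+2\gamma-\frac{j(1+2\gamma)}k\Big\}.
$$
Let $j_k$ be the least even integer greater than $k$, and set $\beta_k=\beta(k,j_k)$. The positive part above is nondecreasing in $k$ and less than $1$. It follows that $0=\beta_1<\beta_2<\cdots\to\infty$.

**Theorem 2 (The staircase).** Let $\beta_k<\beta<\beta_{k+1}$, and let the scores come from $\mathcal M^\star$.

1. Algorithm 1 for $\mathcal C$ returns at least $\mathsf e(\mu_k)-o(1)$ with probability $1-o(1)$.
2. Every auditor sound on $\mathcal C$ returns at most $\mathsf e(\mu_k)+o(1)$ with probability at least $1-\alpha-o(1)$. This holds even if soundness is required only for $\tau=1$ and identically distributed steps.

| Level $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\beta_k$ for fixed $\delta$ | 0 | 2 | 8/3 | 9/2 | 24/5 |
| $\beta_k$ for $\delta=1/T$ | 0 | 1 | 2 | 7/2 | 22/5 |
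| $\mu_k/\mu_\infty$ for $\sigma=1/2$ | 0.27 | 0.47 | 0.65 | 0.79 | 0.88 |

In particular, the Gaussian fit is optimal below $T^{\max\{1,\,2-2\gamma\}}$ canaries and suboptimal above that number.

The two terms in the maximum have the following interpretation. The $k$th Hermite moment of a step is $qa^k$. It contributes the constant $c^2a^{2k}/k!$ to $\mu_\infty^2$, but only order $T^{-(k-1)/2}$ to the $k$th cumulant of the score. Measuring it takes $T^{k-1}$ canaries.

A more private mechanism can produce the same moment with outliers. These have probability just below $\delta/T$ per step and size $R$ just above $(\sqrt T/\delta)^{1/k}$. They can stay hidden until the next even order $j=j_k$, where they change the score's cumulant by order $T^{-(j-1)/2}R^{j-k}$. Ruling them out gives the second term.

### 5.2 Auditing nonnegative additive signals

Let $\beta_+=\beta(2,3)=\max\{1,\tfrac32-\gamma\}$.

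**Theorem 3 (A single jump).** Let the scores come from $\mathcal M^\star$.

1. If $\beta>\beta_+$, Algorithm 1 for $\mathcal C_+$ returns at least $\varepsilon(\mathcal M^\star)-o(1)$ with probability $1-o(1)$.
2. If $\beta<\beta_+$, every auditor sound on $\mathcal C_+$ returns at most $\mathsf e(\mu_1)+o(1)$ with probability at least $1-\alpha-o(1)$. Algorithm 1 attains this value up to $o(1)$.

Here the third moment already exposes outliers. Once they are excluded, two moments of a nonnegative signal force the entire privacy loss of DP-SGD.

Appendix B proves the guarantees for Algorithm 1 in both theorems. Appendix C proves the impossibility statements.

## 6 Discussion

Our results identify the range of canary counts in which the Gaussian auditor is optimal. Above that range, summed scores certify privacy loss in a transcript that the auditor never sees.

Independence across steps is essential for this. Suppose the present observations are $X_t=G_t+aN/T$, with one shared $N\sim\mathrm{Bin}(T,q)$. The score has exactly the law it has under Model 1, and it is now a sufficient statistic. No auditor that is also sound for this mechanism can beat $\mathsf e(\mu_1)+o(1)$ with probability above $\alpha$, for any $m$.

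The thresholds are asymptotic, and we do not treat the critical exponents themselves. We do not give an efficient implementation of Algorithm 1, although its analysis uses only finitely many values of a transform of the scores. Finally, the impossibility results concern the summed score. They do not restrict an auditor that processes individual observations nonlinearly.

## Appendix A: Convergence Theory for Private Compositions

Put $\omega=T^{-1/2}$, $L=(\log T)^{2/3}$ and $P=\mathcal N(0,1)$. The letter $C$ denotes constants. The following conventions apply uniformly in $t$ and in the compositions considered.

- $A\lesssim B$, or $A=\tilde O(B)$, means $|A|\le T^{o(1)}B$.
- $A\approx B$ means $A-B=O(T^{-\kappa})$ for some $\kappa>0$.
- A quantity is *negligible* if it is $O(T^{-\kappa})$ for every $\kappa$.

Thus $e^{CL}\lesssim1$, while $e^{-L^2/C}$ is negligible. The Hermite polynomials are defined by $e^{yx-y^2/2}=\sum_nH_n(x)y^n/n!$. They are orthogonal under $P$, with $\mathbb E_PH_n^2=n!$.

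Let $F^\star$ and $\rho^\star$ be the CDF and density of the present score of $\mathcal M^\star$. This score is $G+D$ with $D=a\omega\,\mathrm{Bin}(T,q)$. We have $\mathbb ED=\mu_1$, $\mathbb ED^2=O(1)$, and $\mathbb Ee^{sD}\le e^{CL}$ for $|s|\le L$. By Chernoff's bound, $F^\star$ has negligible mass outside $[-L,L]$. Jensen's inequality and the bound $|s|\le|s-D|+D$ give, respectively,
$$
\frac{\rho^\star(s)}{\varphi(s)}=\mathbb Ee^{sD-D^2/2}\ge e^{-CL}\quad(|s|\le L),\qquad \sup_s|s|\rho^\star(s)\le1+\mu_1. \tag{2}
$$

Call $\mathcal M$ *tame* if $\tau=1$ and $\varepsilon(\mathcal M)=O(\sqrt{\log T})$. Note that $\mathsf e(\mu)=O(\sqrt{\log T})$ for fixed $\mu$. Unmarked expectations refer to the present world.

**Lemma 1.** Let $\mathcal M$ be tame, and put $w_t=\mathrm{TV}(Q_t,P)+\omega$. For large $T$,
$$\sum_tQ_t(|x|>L)\le2\delta,\qquad\sum_tw_t^2\lesssim1,\qquad\sum_tw_t\lesssim\omega^{-1}.$$

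*Proof.* Write $\varepsilon=\varepsilon(\mathcal M)$, so that $e^\varepsilon\lesssim1$. The event $\max_t|X_t|>L$ has negligible absent probability. Hence $\prod_t(1-Q_t(|x|>L))\ge1-\delta-o(\delta)$. Taking logarithms gives the first bound.

The minimum of the two joint densities has integral at least $e^{-\varepsilon}(1-\delta)$. This integral is at most the Hellinger affinity, which is multiplicative over steps. The affinity of step $t$ is at most $\sqrt{1-\mathrm{TV}(Q_t,P)^2}$. Therefore $\sum_t\mathrm{TV}(Q_t,P)^2\le2\varepsilon+1$. This gives the second bound, and Cauchy–Schwarz gives the third. ∎

Define $\tilde X_t=X_t1\{|X_t|\le L\}$ and
$$A_t(u)=\mathbb Ee^{iu\omega\tilde X_t+u^2\omega^2/2}-1 .$$
For real $|u|\le\log T$, the $n$th derivative in $u$ of $e^{iu\omega x+u^2\omega^2/2}$ has modulus at most $C\omega^n(1+|x|)^n$. For $n\ge1$ it has mean zero under $P$. Truncation changes that mean negligibly, and replacing $P$ by $Q_t$ then changes it by $\tilde O(\omega^nw_t)$. So, with $\iota=i$ and $\theta_{t,n}=\mathbb EH_n(\tilde X_t)$, for each fixed $n\ge1$,
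$$
A_t(0)=0,\qquad A_t^{(n)}(0)=(\iota\omega)^n\theta_{t,n},\qquad A_t^{(n)}(u)\lesssim\omega^nw_t. \tag{3}
$$

**Proof of Theorem 1.** Rescale so that $\tau=1$. By Lemma 1, replacing each $X_t$ by $\tilde X_t$ costs at most $2\delta$ in Kolmogorov distance. The truncated score has characteristic function $e^{-u^2/2}\prod_t(1+A_t(u))$.

For $|u|\le\log T$, the second and third derivatives of $\sum_t\log(1+A_t)$ are $\tilde O(\omega)$ and $\tilde O(\omega^2)$, by (3) and Lemma 1. On this range the characteristic function therefore equals that of a Gaussian of variance $\approx1$, multiplied by $1+\tilde O(|u|^3/T)$.

At least $T/2$ steps have $w_t\lesssim\omega$. For such a step and an independent copy $X_t'$,
$$1-|\mathbb Ee^{i\xi\tilde X_t}|^2\ge\mathbb E\big[1-\cos\xi(X_t-X_t');\ |X_t|,|X_t'|\le1\big]\ge(1/C-Cw_t)\min(\xi^2,1).$$
The last inequality compares with $P\otimes P$, using that the integrand is at most $2\min(\xi^2,1)$. Thus both characteristic functions are negligible for $|u|\ge\log T$. Esseen's smoothing inequality with cutoff $T$ gives distance $\tilde O(1/T)$. ∎

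**Lemma 2.** Fix $\mu>0$, and let $\mathcal M$ have $\tau=1$.

(a) Suppose that $\sup|f|\lesssim1$, $\mathrm{Var}_Pf\approx1$, and $\omega\sum_t(\mathbb E_{Q_t}f-\mathbb E_Pf)\ge\mu-T^{-\Omega(1)}$. Then $\varepsilon(\mathcal M)\ge\mathsf e(\mu)-o(1)$.

(b) Suppose that every $Q_t$ is within total variation $\delta T^{-1-\Omega(1)}$ of a probability law $(1+\omega h)P$, where $|h(x)|\le Ce^{C|x|}$ and $\mathbb E_Ph^2\approx\mu^2$. Then $\varepsilon(\mathcal M)=\mathsf e(\mu)+o(1)$.

*Proof.* We use Cramér's moderate deviation theorem (see [18]). For independent centered variables bounded by $b$, with total variance $1$, the probability that their sum exceeds $x\ge0$ is
$$\big(1+O((1+x^3)b)\big)\bar\Phi(x),$$
provided $(1+x^3)b$ is below an absolute constant. The Berry–Esseen theorem covers $x<0$. So if $b\lesssim\omega$, the relative error is $T^{-\Omega(1)}$ uniformly for $x\le(\log T)^2$.

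By the integral in (1), $\delta_\mu$ is log-concave and strictly decreasing. Its logarithmic derivative is thus bounded away from zero on $[0,\infty)$. Consequently, a factor $1+o(1)$ in $\delta$ moves $\mathsf e(\mu)$ by $o(1)$. Below, $0\le\varepsilon=O(\sqrt{\log T})$.

(a) We may assume $\varepsilon(\mathcal M)\le\mathsf e(\mu)$, so that $\mathcal M$ is tame. By Lemma 1, $U=\omega\sum_t(f(X_t)-\mathbb E_Pf)$ has variance $\approx1$ in both worlds. Put $z=\varepsilon/\mu+\mu/2$. Up to factors $\approx1$, the event $U>z$ has absent probability $\bar\Phi(z)$ and present probability at least $\bar\Phi(z-\mu)$. Restricting the integral in (1) to $y\le1$ shows that
$$e^\varepsilon\bar\Phi(z)\le\bar\Phi(z-\mu)\lesssim\delta_\mu(\varepsilon).$$
The event therefore witnesses a divergence of at least $(1-o(1))\delta_\mu(\varepsilon)$.

(b) Let $\bar h$ be $h1_{[-L,L]}$ minus its $P$-mean, so that $\sup|\bar h|\lesssim1$. Replacing each $Q_t$ by $(1+\omega\bar h)P$ changes both divergences by at most $e^\varepsilon\delta T^{-\Omega(1)}=o(\delta)$.

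The log-likelihood ratio $\ell=\sum_t\log(1+\omega\bar h(X_t))$ now has summands $\tilde O(\omega)$. Its variance is $\approx\mu^2$ in both worlds. Its mean is $\approx\mu^2/2$ in the present world and $\approx-\mu^2/2$ in the absent world. One divergence is $\int_0^\infty e^{-y}\Pr[\ell>\varepsilon+y]\,dy$ in the present world. The other is the same expression with $-\ell$ in the absent world. The range $y>\log T$ contributes negligibly, so both equal $(1+o(1))\delta_\mu(\varepsilon)$. ∎

## Appendix B: What the Scores Certify

Write $\eta=T^{-\beta/2}$. For compositions in $\mathcal C_+$, let $\tilde Y_t=Y_t1\{Y_t\le L\}$.

**Lemma 3 (Recovery of truncated moments).** Let $\mathcal M$ be tame, and suppose its present score CDF $F$ satisfies $d_{\rm K}(F,F^\star)\lesssim\eta$.

(a) If $\beta>\beta_k$, then $\omega\sum_t\mathbb EH_n(\tilde X_t)\approx ca^n$ for $1\le n\le k$.

(b) If $\mathcal M\in\mathcal C_+$ and $\beta>\beta_+$, then $\omega\sum_t\mathbb E\tilde Y_t^n\approx ca^n$ for $n=1,2$.

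*Proof.* We treat both cases at once, taking $k=2$ in case (b) and using the following notation.

| | Case (a) | Case (b) |
|---|---|---|
| $\iota,\ j$ | $i,\ j_k$ | $-1,\ 3$ |
| interval $I$ | $[-j/2,j/2]$ | $[0,3]$ |
| $1+g_t(u)$ | $\mathbb Ee^{iu\omega X_t+u^2\omega^2/2}$ | $\mathbb Ee^{-u\omega Y_t}$ |
| $\theta_{t,n}$ | $\mathbb EH_n(\tilde X_t)$ | $\mathbb E\tilde Y_t^n$ |
| outlier event $O_t$ | $\lvert X_t\rvert>L$ | $Y_t>L$ |
| $W_t$ | $\lvert2\sin(\omega X_t/2)\rvert+\omega$ | $1-e^{-\omega Y_t}$ |

Define $A_t$ like $g_t$ but with the truncated variable. Put
$$B_t=g_t-A_t,\qquad b_{t,n}=\mathbb E[W_t^n;O_t],\qquad b_n=\sum_tb_{t,n}.$$
In both cases $\Pr[O_t]\le2Q_t(|x|>L)$. Hence $b_0\le4\delta$ and $b_{t,0}\le2w_t$.

Property (3) holds on $I$ in case (b) too. Indeed, $\tilde Y_t^n\le L^n\min(Y_t,1)$, and
$$w_t\ge Q_t(x>0)-\tfrac12=\mathbb E\Phi(Y_t)-\tfrac12\ge\tfrac13\mathbb E\min(Y_t,1).$$

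Let $\Delta$ be the unit forward difference. We only use differences whose nodes lie in $I$, so $\Delta^j$ is evaluated at the left endpoint.

*Step 1: Outliers cannot cancel at order $j$.* With constants depending only on $j$, we claim that
$$
|\Delta^nB_t|\le Cb_{t,n}\quad(0\le n\le j),\qquad
\mathrm{Re}(\iota^{-j}\Delta^jB_t)\ge b_{t,j}/C-C\omega^jb_{t,0}. \tag{4}
$$
In case (b) this is immediate from $B_t(u)=\mathbb E[(1-W_t)^u-1;O_t]$.

In case (a), $B_t(u)=e^{u^2\omega^2/2}\,\mathbb E[e^{iu\omega X_t}-1;O_t]$. We have
$$\Delta^le^{iu\omega x}=e^{i(u+l/2)\omega x}\big(2i\sin(\omega x/2)\big)^l,\qquad|\Delta^le^{u^2\omega^2/2}|\le C\omega^l.$$
The Leibniz rule for differences gives the first bound in (4). At $u=-j/2$, since $j$ is even, it also gives
$$\mathrm{Re}(i^{-j}\Delta^jB_t)\ge\mathbb E\big[(W_t-\omega)^j-C\omega W_t^{j-1};O_t\big].$$
Young's inequality now gives the second bound.

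*Step 2: The scores determine a sum of logarithms.* By independence,
$$\prod_t(1+g_t(u))=e^{-\iota^2u^2/2}\int e^{\iota us}\,dF(s).$$
For $u\in I$, replacing $F$ by $F^\star$ changes the integral by $\tilde O(\eta)$. On $[-L,L]$ this follows from integration by parts. Outside that interval, both laws have mass $\tilde O(\eta)$. The integrand has modulus at most $1$ there, except on $s<-L$ in case (b). That part is negligible, because both scores stochastically dominate $G$.

For $\mathcal M^\star$, the product converges uniformly on $I$ to $e^{\iota u\mu_1}\neq0$. Moreover $|g_t|\le C\delta+o(1)<1$ on $I$. Taking continuous logarithms that vanish at $u=0$ gives
$$
\sum_t\log(1+g_t(u))=T\log\big(1+q(e^{\iota u\omega a}-1)\big)+\tilde O(\eta). \tag{5}
$$

*Step 3: Removing the logarithms.* Choose $\lambda=T^{o(1)}$ tending to infinity and exceeding the implied factors in (3). By (3) and (4),
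$$|\Delta^lg_t|\le N_l:=(w_t/\lambda)(\lambda^2\omega)^l+Cb_{t,l}\qquad(0\le l\le j).$$
For $l=0$ this uses $A_t\lesssim\omega w_t$.

The $N_l$ are moments of a positive measure on $[0,\infty)$, so $N_l\le N_0^{1-l/n}N_n^{l/n}$ for $l\le n$. The Leibniz rule then gives $|\Delta^n(g_t^\nu)|\le\nu^nN_0^{\nu-1}N_n$ for every integer $\nu\ge1$. We also have $N_0\le Cw_t$ and $N_0\le C\delta+o(1)\le\frac12$. Summing the logarithmic series yields, for $1\le n\le j$,
$$
|\Delta^n\log(1+g_t)-\Delta^ng_t|\le CN_0N_n\le\tilde O(\omega^nw_t^2)+C(\delta+o(1))\,b_{t,n}. \tag{6}
$$

*Step 4: Comparing differences.* Apply $\iota^{-n}\Delta^n$ to (5) at the left endpoint of $I$. The right side becomes $ca^n\omega^{n-1}+\tilde O(\omega^n+\eta)$. By (3),
$$\iota^{-n}\Delta^nA_t=\omega^n\theta_{t,n}+\tilde O(\omega^{n+1}w_t).$$
Together with (6) and Lemma 1, this gives
$$
\Big|\omega^{n-1}\Big(\omega\sum_t\theta_{t,n}-ca^n\Big)+\iota^{-n}\sum_t\Delta^nB_t\Big|
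\le\tilde O(\omega^n+\eta)+C(\delta+o(1))\,b_n. \tag{7}
$$

First take $n=j$. The first term inside the modulus is $\tilde O(\omega^{j-1})$, because $\theta_{t,j}\lesssim w_t$. Take real parts and use (4). Since $\delta$ is small in terms of $j$, the last term of (7) can be absorbed, and we obtain
$$b_j\lesssim\omega^{j-1}+\eta.$$

Now let $1\le n\le k$. Hölder's inequality gives
$$b_n\le b_0^{1-n/j}b_j^{n/j}\lesssim\omega^{n-n/j}+\delta^{1-n/j}\eta^{n/j}.$$
The first term is $\omega^{n-1}T^{-\Omega(1)}$ because $n<j$. The second term and $\eta$ obey the same bound provided
$$\beta>j+2\gamma-j(1+2\gamma)/n\qquad\text{and}\qquad\beta>n-1.$$
Both conditions follow from $\beta>\beta(k,j)$. By (4), dividing (7) by $\omega^{n-1}$ proves the lemma. ∎

**Proof of the guarantees in Theorems 2 and 3.** With probability $1-o(1)$, both empirical CDFs are within $\eta\log T$ of the true ones. We work on this event.

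Let $\mathcal M\in\mathcal R$. Its absent score law forces $\tau-1\lesssim\eta$. By the second bound in (2), rescaling $\mathcal M$ to $\tau=1$ preserves $d_{\rm K}(F,F^\star)\lesssim\eta$. It also preserves $\varepsilon(\mathcal M)$. We may assume $\varepsilon(\mathcal M)\le\mathsf e(\mu_\infty)$, since otherwise the desired bound holds. Thus Lemma 3 applies.

If $\beta>\beta_k$, take
$$f(x)=\frac c{\mu_k}\sum_{n=1}^k\frac{a^n}{n!}H_n\big(x1\{|x|\le L\}\big).$$
Under $P$, its mean is negligible and its variance is $\approx1$. Lemma 3(a) gives $\omega\sum_t\mathbb E_{Q_t}f\approx\mu_k$. Lemma 2(a) then gives $\varepsilon(\mathcal M)\ge\mathsf e(\mu_k)-o(1)$, uniformly over $\mathcal R$. This proves Theorem 2(1). The case $k=1$ also proves the attainment claim in Theorem 3(2).

If $\mathcal M\in\mathcal C_+$ and $\beta>\beta_+$, take
$$f(x)=\big(e^{a\min(x,2L)-a^2/2}-1\big)\big/\sqrt{e^{a^2}-1}.$$
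Again its $P$-mean is negligible and its $P$-variance is $\approx1$. Since $f$ is nondecreasing, $\mathbb E_{Q_t}f\ge\mathbb Ef(G_t+\tilde Y_t)$. The right side equals $(\mathbb Ee^{a\tilde Y_t}-1)/\sqrt{e^{a^2}-1}$ up to a negligible error.

We finish with the classical Gauss–Radau bound. Let $\pi$ be the quadratic that interpolates $e^{ay}-1$ at $0$ and, with its derivative, at $a$. The interpolation error is a positive multiple of $y(y-a)^2$, so $e^{ay}-1\ge\pi(y)$ for $y\ge0$. Since $\pi(0)=0$, Lemma 3(b) gives
$$\omega\sum_t\mathbb E\pi(\tilde Y_t)\approx c\,\pi(a)=c(e^{a^2}-1).$$
Hence Lemma 2(a) applies with $\mu=\mu_\infty$. With Proposition 1, this proves Theorem 3(1). ∎

## Appendix C: What the Scores Cannot Certify

We construct more private compositions whose scores cannot be told apart from those of DP-SGD. Each has $\tau=1$ and a common step law $Q$. Put
$$\Psi(y)=\mathbb E_Qe^{yX-y^2/2},\qquad\Psi^\star(y)=1+q(e^{ay}-1).$$

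**Lemma 4.** Let $\zeta$ be a fixed negative power of $T$, and let $J\ge2$ be a fixed integer. Suppose that $Q$ has all exponential moments and that, for complex $y$:

(i) $\Psi(y)-\Psi^\star(y)\lesssim\zeta/T$ when $|y|\le2\omega\log T$;

(ii) $|\Psi(y)|\le1+C\omega(|y|+|y|^{2J})$ when $|\mathrm{Re}\,y|\le\omega L$.

Then the present score has a density $\rho$ with $\rho/\rho^\star=1+\tilde O(\zeta)$ on $[-L,L]$, and with negligible mass outside that interval.

*Proof.* Let $M(z)=\Psi(\omega z)^T=\mathbb Ee^{zS-z^2/2}$, and define $M^\star$ likewise. For large $T$,
$$C\omega|y|\le2C^2\omega^2+|y|^2/8,\qquad C\omega|y|^{2J}\le(|y|^2/4)^J/J!.$$
So (ii) gives $|M(z)|\le C'e^{|z|^2/4}$ for $|\mathrm{Re}\,z|\le L$. Chernoff's bound at $z=\pm L$ gives the tail claim.

For $|s|\le L$, Fourier inversion along the line $\mathrm{Re}\,z=s$ gives
$$\rho(s)=\varphi(s)\,\mathbb EM(s+iG),$$
and likewise for $\rho^\star$. Here $|M^\star(s+iG)|\le\mathbb Ee^{sD}\lesssim1$. On the event $|G|\le\log T$, condition (i) gives $M/M^\star=1+\tilde O(\zeta)$. The complementary event contributes negligibly, by the bounds on $M$ and $M^\star$. Hence $\rho-\rho^\star\lesssim\zeta\varphi$, and (2) completes the proof. ∎

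Under Lemma 4, the squared Hellinger distance between the two present score laws is $\tilde O(\zeta^2)$. The absent score laws coincide. If $m\zeta^2=T^{-\Omega(1)}$, the auditor's inputs under $\mathcal M$ and $\mathcal M^\star$ are therefore within total variation $o(1)$. Soundness at $\mathcal M$ then implies
$$
\Pr\nolimits_{\mathcal M^\star}[\hat\varepsilon>\varepsilon(\mathcal M)]\le\alpha+o(1). \tag{8}
$$

**Choice of parameters.** Suppose $\beta<\beta(K,J)$ for integers $J>K\ge2$. If $\beta<K-1$, set $p=0$ and $\zeta=\omega^{K-1}$, and omit all terms below that involve $R$ or $V$.

Otherwise $r_0=(1+2\gamma)/(2K)$ is less than $\frac12$, and $\beta(K,J)=J-1-2r_0(J-K)$. Choose $r\in(r_0,\frac12)$ with $\beta<J-1-2r(J-K)$, and set
$$R=T^r,\qquad p=q(a/R)^K,\qquad\zeta=\omega^{J-1}R^{J-K}.$$
Note that $\omega R=T^{-\Omega(1)}$. With either choice,
$$m\zeta^2=T^{-\Omega(1)},\qquad p\le\delta T^{-1-\Omega(1)}.$$

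**Proof of Theorem 2(2).** Take $K=k+1$ and $J=j_K$. If $K$ is odd, let $V=R$. If $K$ is even, let $V\in\{-R,R\}$ have mean $a$. When $p>0$, this ensures that $p\,\mathbb EV^n=qa^n$ for $K\le n<J$.

For $1\le n\le k$ put $d_n=qa^n-p\,\mathbb EV^n$, so that $d_n/\omega\approx ca^n$. With $V$ independent of $G$, define
$$Q=\Big(1-p+\sum_{n=1}^k\frac{d_n}{n!}H_n+\omega^2H_{2J}\Big)P+p\,\mathrm{Law}(G+V).$$
This measure has total mass one. We check that the bracket is positive for large $T$. For $|x|\le\omega^{-1/K}$, the sum is $o(1)$ and $H_{2J}$ is bounded below. For larger $|x|$, the last term is at least $\omega|x|^K/2$, while the sum is $O(\omega|x|^{K-1})$.

The bracket divided by $1-p$ has the form $1+\omega h$. Here $h$ is a polynomial of fixed degree with bounded coefficients, and $\mathbb E_Ph^2\approx\mu_k^2$. Lemma 2(b) gives $\varepsilon(\mathcal M)=\mathsf e(\mu_k)+o(1)$.

It remains to verify the hypotheses of Lemma 4. We have
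$$\Psi(y)=1+\sum_{n=1}^k\frac{d_ny^n}{n!}+\omega^2y^{2J}+p\,(\mathbb Ee^{yV}-1).$$
If $p>0$, this agrees with $\Psi^\star$ through order $J-1$. On the disc in (i), the difference is $O((pR^J+q)|y|^J)=\tilde O(\zeta/T)$. If $p=0$, the difference is $O(q|y|^K)=\tilde O(\zeta/T)$. On the strip in (ii) we have $|\mathrm{Re}\,yV|\le1$, so the last term of $\Psi$ is $O(pR|y|)=O(\omega|y|)$. Both hypotheses hold, and (8) completes the proof. ∎

**Proof of the upper bound in Theorem 3(2).** Take $(K,J)=(2,3)$. Let $Y=R$ with probability $p$, and otherwise let
$$Y=y_0:=(qa-pR)/(1-p),$$
which is positive for large $T$. Let $Q$ be the law of $G+Y$, so that $\mathcal M\in\mathcal C_+$.

The law $Q$ is within total variation $p$ of $\mathcal N(y_0,1)$, and $y_0/\omega\approx\mu_1$. Lemma 2(b), with $h=(e^{y_0x-y_0^2/2}-1)/\omega$, gives $\varepsilon(\mathcal M)=\mathsf e(\mu_1)+o(1)$.

Here $\Psi(y)=\mathbb Ee^{yY}$ and $\mathbb EY=qa$. On the strip in (ii), $|\Psi(y)-1|\le e\,qa|y|$. If $p=0$, the difference in (i) is $O(q|y|^2)$. If $p>0$, then $\mathbb EY^2=qa^2+O(\omega^2)$, and the difference is $O(\omega^2|y|^2+qR|y|^3)$. Each bound is $\tilde O(\zeta/T)$, so (8) applies. ∎

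**Proof of Proposition 1.** Lemma 2(b) with $h=c(e^{ax-a^2/2}-1)$ gives the value of $\varepsilon(\mathcal M^\star)$.

The preceding construction with $p=0$ has present score law $\mathcal N(\mu_1,1)$. By Lemma 4, its density agrees with $\rho^\star$ within factors $e^{\pm\xi}$ on $[-L,L]$, for some $\xi=o(1)$. By direct calculation, it agrees in the same sense with the density of $\mathcal N(\mu_1,1+q(1-q)a^2)$. All three laws have negligible mass outside $[-L,L]$. For both pairs in the proposition and $\varepsilon=O(\sqrt{\log T})$, each hockey-stick divergence therefore lies between $\delta_{\mu_1}(\varepsilon+\xi)$ and $\delta_{\mu_1}(\varepsilon-\xi)$, up to a negligible error. Both privacy parameters are thus $\mathsf e(\mu_1)+o(1)$. ∎
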